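# Global Convergence of Actor–Critic Learning with Discretely Sampled Stochastic Policies in Continuous Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Actor–critic algorithms for continuous-time reinforcement learning are derived from an idealized state process and run on data generated by discretely sampled actions. Their convergence for general nonlinear models has been open. We prove global convergence of the single-loop algorithm that combines TD(0) with the policy gradient, when actor and critic are linear in their parameters and piecewise polynomial on short time windows. The result covers all smooth uniformly elliptic diffusions on the torus with initial density bounded below, with control in both drift and volatility. For any $\delta>0$, the policy learned from $N$ episodes with a small sampling step $h$ loses $O(N^{-1+\delta}+h^2)$ in the entropy-regularized problem. No method can improve on $N^{-1}$, and we identify the coefficient of $h^2$. With vanishing exploration, the algorithm has polynomially sublinear regret for the classical control problem. Without time windows, it can stay at a suboptimal policy forever, even if the optimal actor and critic are represented exactly.

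## 1. Introduction

### Actor–critic learning in continuous time

In continuous-time reinforcement learning (RL), an agent controls a diffusion with unknown coefficients. In the exploratory formulation of Wang, Zariphopoulou and Zhou [19], the agent randomizes its actions and is rewarded for the entropy of its policy. Jia and Zhou [7, 8] derived model-free algorithms for this formulation. These maintain a parametrized value function (the critic) and a parametrized policy (the actor), and update both from the temporal differences (TD) observed in each episode.

### From accurate estimators to convergent algorithms

In practice, actions are drawn on a time grid and held between grid points. Jia, Ouyang and Zhang [6] showed that, for a fixed regular policy and critic, the resulting TD and policy gradient estimators have first-order bias and bounded variance. They leave the convergence of the coupled algorithm as an open problem [6, Section 5.3].

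There are three obstacles. The objective is not concave in the policy. Without discounting, the dissipation of TD(0) degenerates as the grid is refined. Finally, when the volatility is controlled, the actor responds to second derivatives of the critic, which the TD energy inequality does not control.

We address two questions.

**Q1.** Does the actor–critic algorithm, run on sampled trajectories from an arbitrary initial policy, find an optimal policy?

**Q2.** How does its loss depend on the number of episodes and on the sampling step?

### Our contributions

- We prove global convergence for general linear features on short time windows (Theorem 4.1). Besides bounds and nondegeneracy of the features, we assume only that *one* actor–critic pair in the class has a small Bellman residual. The class need not be closed under policy evaluation or improvement. Actor and critic use the same learning rate and one episode per update. The bounds are uniform as the sampling step tends to zero.
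- We show that the theorem fails without the windows (Proposition 4.1).
- We verify all hypotheses for smooth uniformly elliptic periodic models, with no smallness condition on the horizon or on the control of the volatility. At a fixed temperature, the loss is $O(N^{-1+\delta}+h^2)$ and the regret is $O(N^\delta+Nh^2)$. We also compute the leading effect of sampling on the critic, the actor and the loss (Theorem 5.1).
- With vanishing exploration, we obtain regret $O(N^{1-c})$, for some $c>0$, against the optimal value of the classical problem (Theorem 5.2).

Nonlinear parametrizations are not covered. The powers in our bounds are large and have not been optimized.

### Our approaches and key technical challenges

The proof shows that convergence spreads backward from the terminal time. It combines two stability properties.

On one short window, the actor has little influence on the critic. The pair is therefore globally stable, up to an input from the critic of the next window. This requires a Lyapunov function different from the TD energy. Iterating this estimate alone would amplify errors exponentially in the number of windows.

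The second property prevents this. On all windows after a given time, taken together, the critic is stable with polynomial constants, and its input is *quadratic* in the error of the actor. The quadratic gain absorbs the polynomial losses, including the loss from taking two derivatives of the critic. A backward induction then closes with the same error bound on every window.

### Most related works

Huang, Jia and Zhou [5] obtain regret of order $N^{3/4}$, up to logarithms, for a class of linear-quadratic problems with scalar state. Tang and Zhou [17] analyze q-learning under stability hypotheses on its mean dynamics. Zhou and Lu [21] study an actor–critic flow with exact expectations, and Mou [13] studies an off-policy fitted method.

Mirror descent, proximal and policy iteration schemes are analyzed in [9, 16, 22, 23], the last two with controlled volatility. See also [4] for policy gradient methods from discrete data, [15] for the discretization error of regularized Bellman equations, and [2] for Q-learning on discretized models. We know of no earlier global convergence theorem for the stochastic single-loop algorithm in general nonlinear models with controlled volatility.

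Several ingredients have discrete-time precedents. The on-policy energy inequality for TD is due to Tsitsiklis and Van Roy [18]. Convergence of actor–critic methods to stationary points is studied in [10], and by a small-gain argument in [14]. Backward induction for time-dependent policy classes appears in [1, 3]. The matrix in Lemma 6.1 is that of the discontinuous Galerkin method [12].

### Organization of the paper

Section 2 recalls the control problems and Section 3 defines the algorithm. Section 4 states the general theorem and the counterexample. Section 5 treats elliptic models. The proofs are in Section 6, except for three analytic lemmas proved in Appendix A.

## 2. Preliminary

Vectors and matrices carry the Euclidean norm $|\cdot|$. The supremum norm of a function is $\|\cdot\|$.

### 2.1. Classical stochastic control

Let $A$ be a Polish space. The state in $\mathbb R^d$ follows
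$$
dX_t=b(t,X_t,a_t)\,dt+\sigma(t,X_t,a_t)\,dW_t,\qquad X_0\sim\nu. \tag{2.1}
$$
Let $J^*$ be the supremum of $\mathbb E[\int_0^T r(t,X_t,a_t)\,dt+g(X_T)]$ over progressively measurable $A$-valued controls.

**H.1.** *The functions $b,\sigma,r,g$ are bounded and Borel. The functions $b,\sigma$ are Lipschitz in $x$, uniformly in $(t,a)$.*

We write $L^a=b\cdot\nabla+\frac12\operatorname{Tr}(\sigma\sigma^\top\nabla^2)$ and $\mathcal L^a=\partial_t+L^a$.

### 2.2. The exploratory problem

Fix a probability measure $\mu$ on $A$, a temperature $\lambda\in(0,1]$ and $\varepsilon\in[0,1/2]$. For bounded $f:A\to\mathbb R$, put
$$
H(f)=(1-\varepsilon)\lambda\ln\int e^{f/\lambda}d\mu+\varepsilon\int f\,d\mu,
\qquad
\pi[f]=(1-\varepsilon)\frac{e^{f/\lambda}\mu}{\int e^{f/\lambda}d\mu}+\varepsilon\mu .
$$
The usual entropy regularization is $\varepsilon=0$. We need $\varepsilon>0$ only for Theorem 5.2.

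The functional $H$ is convex and commutes with the addition of constants. Its derivative is $\pi[f]$, and its second derivative in a direction $w$ is at most $\|w\|^2/\lambda$. Hence, for $q=f-H(f)$ and $q'=f'-H(f')$,
$$
0\le\int(q-q')\,d\pi[f]=H(f')-H(f)-\int(f'-f)\,d\pi[f]
\le\min\Big\{2\|f-f'\|,\frac{\|f-f'\|^2}{2\lambda}\Big\}. \tag{2.2}
$$

The exploratory Hamilton–Jacobi–Bellman equation is
$$
H(q^*(t,x,\cdot))=0,\qquad q^*:=\mathcal L^aV^*+r,\qquad V^*(T,\cdot)=g, \tag{2.3}
$$
and the associated policy is $\pi^*=\pi[q^*]$.

Let $\varepsilon=0$. The aggregated dynamics $\widetilde X$ of a policy $\pi(da|t,x)$ is the diffusion with drift $\int b\,d\pi$ and covariance $\int\sigma\sigma^\top d\pi$. The value of $\pi$ is
$$
V^\pi(t,x)=\mathbb E_{t,x}\Big[\int_t^T\Big(\int r\,d\pi-\lambda\operatorname{KL}(\pi|\mu)\Big)(s,\widetilde X_s)\,ds+g(\widetilde X_T)\Big].
$$
If $V^*$ is smooth with bounded derivatives, Itô's formula gives
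$$
V^*(t,x)-V^\pi(t,x)=\mathbb E_{t,x}\int_t^T\lambda\operatorname{KL}(\pi|\pi^*)(s,\widetilde X_s)\,ds. \tag{2.4}
$$

## 3. Setup for the Sampled Actor–Critic Algorithm

### 3.1. Parametrization

Divide $[0,T)$ into $M$ windows of length $\tau=T/M$. Divide each window into $m$ sampling steps of length $h=\tau/m$, and put $t_i=ih$. Let $\ell:[0,1]\to\mathbb R^p$ list an orthonormal basis of the polynomials of degree less than $p$.

Take a $C^2$ feature map $\varphi:\mathbb R^d\to\mathbb R^{n_1}$ and a Borel feature map $\chi:\mathbb R^d\times A\to\mathbb R^{n_2}$. Window $j\in\{0,\dots,M-1\}$ has parameters $\theta_j\in\mathbb R^{p\times n_1}$ and $\psi_j\in\Psi$, where $\Psi\subset\mathbb R^{p\times n_2}$ is compact and convex. For $t=(j+s)\tau$ with $s\in[0,1)$, set
$$
V^\theta(t,x)=\ell(s)^\top\theta_j\varphi(x),\qquad f^\psi(t,x,a)=\ell(s)^\top\psi_j\chi(x,a).
$$
Put $V^\theta(T,\cdot)=g$, $q^\psi=f^\psi-H(f^\psi)$ and $\pi^\psi=\pi[f^\psi]$. The number of parameters does not depend on $h$.

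### 3.2. Sampled dynamics and updates

An episode starts from a fresh $X_0\sim\nu$. At time $t_i$ the agent draws $a_i\sim\pi^\psi(\cdot|t_i,X_{t_i})$ and applies it in (2.1) until $t_{i+1}$. It observes the states on the grid, the rewards $R_i=\int_{t_i}^{t_{i+1}}r(t,X_t,a_i)\,dt$ and $g(X_T)$. It then computes
$$
\delta_i=V^\theta(t_{i+1},X_{t_{i+1}})-V^\theta(t_i,X_{t_i})+R_i-h\,q^\psi(t_i,X_{t_i},a_i), \tag{3.1}
$$
$$
\Delta^\theta=\sum_i\partial_\theta V^\theta(t_i,X_{t_i})\,\delta_i,\qquad
\Delta^\psi=\sum_i\partial_\psi q^\psi(t_i,X_{t_i},a_i)\,\delta_i .
$$
Episode $k$ is run with $(\theta^k,\psi^k)$ and is followed by the update
$$
\theta^{k+1}=\theta^k+\alpha_k\Delta^\theta,\qquad
\psi^{k+1}=\operatorname{Proj}_{\Psi^M}\big(\psi^k+\alpha_k\Delta^\psi\big), \tag{3.2}
$$
where the learning rates $\alpha_k>0$ are deterministic.

**Remark 3.1.** The critic update is TD(0). For $\varepsilon=0$ we have $q^\psi=\lambda\ln(d\pi^\psi/d\mu)$. Thus $\Delta^\psi/\lambda$ is the policy gradient estimator of [6, Section 5.3] with the entropy reward and the learned critic. Apart from the projection, (3.2) is also the episodic q-learning algorithm of [8] with its standard test functions.

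## 4. Global Convergence

### 4.1. Convergence for general features

**H.2.** *There is $\kappa\ge2$ such that:*

1. *The quantities $|\varphi|$, $|L^a\varphi|$, $|\nabla\varphi\,\sigma|$, $|\chi|$, $|r|$, $|g|$, $1/\lambda$ and $\sup_{w\in\Psi}|w|$ are at most $\kappa$.*
2. *For each $\psi\in\Psi^M$ and $t_i<T$, the sampled dynamics of $\pi^\psi$ satisfies*
$$
\mathbb E[\varphi\varphi^\top(X_{t_i})]\succeq\kappa^{-1}I,\qquad
\mathbb E\big[\operatorname{Cov}(\chi(X_{t_i},a_i)\mid X_{t_i})\big]\succeq\kappa^{-1}I .
$$

Call $(\theta,\psi)$ *admissible* if $|\theta_j|\le\kappa$ and $\psi_j\in\Psi$ for every $j$. For bounded functions $V,q$ with $V(T,\cdot)=g$, let $\delta_i[V,q]$ be (3.1) evaluated with this pair. The *residual* of the pair is
$$
\mathcal E(V,q)=\sum_i\sup_{x,a}\big|\mathbb E\big[\delta_i[V,q]\,\big|\,X_{t_i}=x,\ a_i=a\big]\big| .
$$

**Theorem 4.1.** *There is $C_0$, depending only on $p$ and $T$, with the following property. Suppose (H.1) and (H.2) hold and $m\ge M\ge C_0\kappa^7$. Let $(\theta^\circ,\psi^\circ)$ be admissible, and put $\mathcal E=\mathcal E(V^{\theta^\circ},q^{\psi^\circ})$. For $N\in\mathbb N$ and $\varrho\in(0,1)$, put*
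$$
\Lambda=\ln(4MN/\varrho),\qquad \eta_k=\mathcal E^2+\alpha_k\Lambda .
$$
*Assume $\eta_0\le M^{-52}$ and $0\le\alpha_{k+1}^{-1}-\alpha_k^{-1}\le M^{-2}$ for all $k$. Then, for every admissible initialization, with probability at least $1-\varrho$,*
$$
\|V^{\theta^k}-V^{\theta^\circ}\|^2+\|q^{\psi^k}-q^{\psi^\circ}\|^2\le M^{27}\eta_k
$$
*for all $k\le N$ such that $\sum_{l<k}\alpha_l\ge M^4\ln(1/\alpha_N)$.*

*Proof.* See Section 6.1. ∎

The theorem does not require ellipticity. The state dimension and the number of features enter only through $\kappa$. The algorithm does not need to know $(\theta^\circ,\psi^\circ)$.

### 4.2. Failure without time windows

Take $d=T=\lambda=1$, $\varepsilon=0$ and $A=\{-1,1\}$. Let $\mu$ be uniform on $A$ and $\nu$ uniform on $[0,1]$, and let
$$
b=r=g=0,\qquad \sigma^2=1+a/2 .
$$
Then $V^*=q^*=0$. Fix $\omega\in2\pi\mathbb N$ with $\omega\ge16000$, and take
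$$
p=1,\qquad \ell\equiv1,\qquad\varphi(x)=1+\omega^{-1}\cos\omega x,\qquad\chi(x,a)=-a\cos\omega x,\qquad\Psi=[-1,1].
$$
The zero parameter has residual zero. By (A.1) below, (H.2) holds with $\kappa$ independent of $M$ and $h$. So Theorem 4.1 applies when $M$ is large.

**Proposition 4.1.** *In this example, let $M=1$ and $(\theta^0,\psi^0)=(-1,-1)$. There is $C$ such that, for all sufficiently small $h$, with probability at least $1-C\sum_k\alpha_k^2$,*
$$
V^*(0,x)-V^{\pi^{\psi^k}}(0,x)\ge1/160\qquad\text{for all }k\text{ and }x .
$$

*Proof.* See Section 6.2. ∎

## 5. Applications

The following assumption concerns the model alone.

**H.3.** *The set $A$ is finite or equals $[-1,1]^{d'}$, and $\mu$ is uniform. The functions $b,\sigma,r,g$ are $C^\infty$ and $\mathbb Z^d$-periodic in $x$. There is $c_0>0$ such that $\sigma\sigma^\top\succeq c_0I$, and $\nu(dx)\ge c_0\,dx$ on $[0,1]^d$.*

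Given a number of episodes $N$ and a small $\gamma>0$, choose
$$
M=\lceil N^\gamma\rceil,\qquad n=\lceil N^{\gamma^2}\rceil,\qquad p=60+\lceil1/\gamma\rceil,\qquad
\alpha_k=\frac{M^5}{k+M^{60}}. \tag{5.1}
$$
Let $\varphi$ list the real orthonormal trigonometric basis with frequencies at most $n$ in each variable. Let $\chi(x,a)=\varphi(x)\otimes\varpi(a)$, where $\varpi$ lists an $L^2(\mu)$-orthonormal basis of the centered polynomials of degree at most $n$ in each variable. For finite $A$, use all centered functions. Let
$$
\Psi=\Big\{w:\ \sup_{s,x,a}|\ell(s)^\top w\,\chi(x,a)|\le\sqrt{\ln n}\Big\}.
$$
In this section the sampling step is any $h=\tau/m\le M^{-28}$. The initialization is any $\psi^0\in\Psi^M$ and $\theta^0$ with $|\theta^0_j|\le n$. We write $\pi_k=\pi^{\psi^k}$.

### 5.1. Learning the exploratory problem

Fix $\lambda$ and let $\varepsilon=0$. By Lemma 6.6, $V^*$ is smooth. Let $V_1$ and $V_2$ be the smooth solutions, vanishing at time $T$, of the linear uniformly parabolic equations
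$$
\int q_1\,d\pi^*=0\quad\text{with }q_1:=\mathcal L^aV_1+\tfrac12\mathcal L^aq^*,
\qquad
\int\Big(\mathcal L^aV_2+\frac{q_1^2}{2\lambda}\Big)d\pi^*=0. \tag{5.2}
$$

**Theorem 5.1.** *Suppose (H.3) holds. There is $\gamma_0>0$, depending only on the model, such that for each $\gamma\in(0,\gamma_0]$ there is $C$, depending only on the model, $\lambda$ and $\gamma$, with the following property. Let $N\ge C$ and $\rho_k=h^{3/2}+(N^{33\gamma}/k)^{1/2}$. With probability at least $1-1/N$, for all $M^{60}\le k\le N$,*
$$
\|V^{\theta^k}-V^*-hV_1\|+\|q^{\psi^k}-q^*-hq_1\|\le C\rho_k, \tag{5.3}
$$
$$
\|V^*-V^{\pi_k}-h^2V_2\|\le C\rho_k(h+\rho_k). \tag{5.4}
$$
*On the same event,*
$$
\|V^*-V^{\pi_N}\|\le C(N^{-1+33\gamma}+h^2),\qquad
\sum_{k=1}^N\|V^*-V^{\pi_k}\|\le C(N^{61\gamma}+Nh^2). \tag{5.5}
$$

*Proof.* See Section 6.3. ∎

Thus the step $h\asymp N^{-1/2}$ already attains the rate $N^{-1+33\gamma}$, and the bound does not deteriorate with faster sampling.

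**Remark 5.1 (the term $h^2$ is sharp).** Take $A=\{-1,1\}$, $b=g=0$, $\sigma=1$ and $r=ta$. Then $q_1=\frac12(a-\int a\,d\pi^*)$, so $V_2>0$ for $t<T$.

**Remark 5.2 (no method improves on $1/N$).** Take $d=1$, $A=\{-1,1\}$, $\sigma=1$, $r=0$, $g=\cos2\pi x$ and $\nu$ uniform. The two models $b=\pm aN^{-1/2}$ share the same $V^*$, and their optimal policies differ by order $N^{-1/2}$ in $L^2(dt\,dx)$. Under any policy, the aggregated state modulo 1 has a density bounded below, by the Gaussian lower bound for bounded drift. By (2.4) and Pinsker's inequality, the losses of any one policy in the two models add up to at least $c/N$. By Girsanov's theorem, the laws of $N$ episodes in the two models have relative entropy at most $2T$, even under continuous observation. Le Cam's two-point bound gives an expected loss of at least $c'/N$ in one of the models.

### 5.2. Learning the classical problem

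Let $J^h(\pi)=\mathbb E[\sum_iR_i+g(X_T)]$ be the reward actually collected by sampling $\pi$. It contains no entropy term.

**Theorem 5.2.** *Suppose (H.3) holds. There is $\gamma_0>0$ such that for each $\gamma\in(0,\gamma_0]$ there is $C$ with the following property. Let $N\ge C$ and $\lambda=\varepsilon=N^{-\gamma^3}$. With probability at least $1-1/N$,*
$$
J^*-J^h(\pi_k)\le CN^{-\gamma^3}\ln N\quad\text{for }M^{60}\le k\le N,
\qquad
\sum_{k=1}^N\big(J^*-J^h(\pi_k)\big)\le CN^{1-\gamma^3}\ln N .
$$

*Proof.* See Section 6.3. ∎

Here the optimal action need not be unique or depend continuously on the state.

## 6. Proofs of Main Results

### 6.1. Proof of Theorem 4.1

In this subsection, $C$ and the constants in $O(\cdot)$ depend only on $p$ and $T$. We choose $C_0$ last, so that $C\kappa^7\le M$ for each of the finitely many constants $C$ that occur.

#### 6.1.1. The mean updates

**Lemma 6.1.** *Let $G=\int_0^1\ell(s)\ell'(s)^\top ds-\ell(1)\ell(1)^\top$. There is a symmetric positive definite matrix $P$ with $PG+G^\top P=-2I$.*

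*Proof.* Integration by parts gives $G+G^\top=-\ell(0)\ell(0)^\top-\ell(1)\ell(1)^\top$. Suppose $G\xi=z\xi$ with $0\ne\xi\in\mathbb C^p$, and put $w=\ell^\top\xi$. Then
$$
2\operatorname{Re}z\,|\xi|^2=-|w(0)|^2-|w(1)|^2 .
$$
If $\operatorname{Re}z\ge0$, then $w(1)=0$, so $\int_0^1\ell\,(w'-zw)\,ds=0$. The polynomial $w'-zw$ has degree less than $p$, so it vanishes. Together with $w(1)=0$ this forces $w=0$, a contradiction. Thus every eigenvalue has negative real part, and $P=2\int_0^\infty e^{tG^\top}e^{tG}dt$ works. ∎

Fix any $\theta$ and any $\psi\in\Psi^M$, and run one episode with $\pi^\psi$. Put
$$
e_j=\theta_j-\theta^\circ_j,\quad y_j=\psi_j-\psi^\circ_j,\quad
v=V^\theta-V^{\theta^\circ},\quad u=q^\psi-q^{\psi^\circ},\quad \bar u=\int u\,d\pi^\psi .
$$
Let $\beta_j=(\mathbb E\,v(j\tau,X_{j\tau})^2)^{1/2}$, so that $\beta_M=0$, and set $e_M=0$. Let $U_j$ be the supremum of $\bar u$ on window $j$. Let $\mathcal E_j$ be the contribution of that window to $\mathcal E$. By (2.2), $\bar u\ge0$ and
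$$
U_j\le C\kappa|y_j|,\qquad U_j\le C\kappa^3|y_j|^2,\qquad \beta_j\le C\kappa|e_j|. \tag{6.1}
$$
Write $D_j=\mathbb E\Delta^\theta_j$ and $F_j=\mathbb E\Delta^\psi_j$.

**Lemma 6.2.** *For every window $j$,*
$$
\langle e_j,D_j\rangle\le\tfrac12(\beta_{j+1}^2-\beta_j^2)+C\kappa|e_j|(\tau U_j+\mathcal E_j), \tag{6.2}
$$
$$
\langle Pe_j,D_j\rangle\le-\frac{|e_j|^2}{2\kappa}+C\kappa|e_j|(\beta_{j+1}+\tau U_j+\mathcal E_j), \tag{6.3}
$$
$$
\langle y_j,F_j\rangle\le-\frac{\tau|y_j|^2}{2\kappa}+C\kappa^2\tau|y_j|(|e_j|+|e_{j+1}|)+C\kappa|y_j|\mathcal E_j. \tag{6.4}
$$

*Proof.* A subscript $i$ on $v,u,\bar u,\varphi$ denotes evaluation at $(t_i,X_{t_i},a_i)$. Sums run over $jm\le i<(j+1)m$. Let $\mathcal F_i$ contain the history up to $t_i$, before $a_i$ is drawn. Writing $\delta_i^\circ$ for the temporal difference of the reference pair, we have
$$
\delta_i=\delta_i^\circ+v_{i+1}-v_i-hu_i. \tag{6.5}
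$$
Itô's formula gives
$$
\big|\mathbb E[\varphi_{i+1}\mid\mathcal F_i,a_i]-\varphi_i\big|\le\kappa h. \tag{6.6}
$$

*Proof of (6.2).* We have $\langle e_j,D_j\rangle=\mathbb E\sum v_i\delta_i$. Insert (6.5) and use $v_i(v_{i+1}-v_i)\le\frac12(v_{i+1}^2-v_i^2)$. The remaining terms are bounded using $|v_i|\le C\kappa|e_j|$ and $\mathbb E[u_i|\mathcal F_i]=\bar u_i$.

*Proof of (6.3).* Put $\ell_i=\ell(i/m-j)$ for the indices in the window, and put $\ell_{(j+1)m}=0$. Then $D_j=\mathbb E\sum\ell_i\varphi_i^\top\delta_i$. We have $v_{i+1}=\ell_{i+1}^\top e_j\varphi_{i+1}$ except at the last step, where $v_{i+1}$ has $L^2$ norm $\beta_{j+1}$. With $\Sigma_i=\mathbb E[\varphi_i\varphi_i^\top]$, (6.5) and (6.6) give
$$
D_j=\sum\ell_i(\ell_{i+1}-\ell_i)^\top e_j\Sigma_i
+O\big(\kappa^2\tau|e_j|+\kappa(\beta_{j+1}+\tau U_j+\mathcal E_j)\big).
$$
The matrices $\ell_i(\ell_{i+1}-\ell_i)^\top$ sum to $G+O(1/m)$, and their norms sum to at most $C$. Itô's formula for $\varphi\varphi^\top$ gives $|\Sigma_i-\Sigma_{jm}|\le3\kappa^2\tau$. Since $m\ge M$,
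$$
D_j=Ge_j\Sigma_{jm}+O\big(\kappa^2|e_j|/M+\kappa(\beta_{j+1}+\tau U_j+\mathcal E_j)\big).
$$
By Lemma 6.1, the symmetry of $\Sigma_{jm}$ and (H.2),
$$
\langle Pe_j,Ge_j\Sigma_{jm}\rangle=-\operatorname{Tr}(e_j^\top e_j\Sigma_{jm})\le-|e_j|^2/\kappa .
$$
The error $C\kappa^2|e_j|^2/M$ is at most $|e_j|^2/(2\kappa)$, which proves (6.3).

*Proof of (6.4).* The derivative of $H$ is $\pi[\cdot]$, so $\langle y_j,\partial_{\psi_j}q^\psi\rangle=u-\bar u$ on the window. Hence $\langle y_j,F_j\rangle=\mathbb E\sum(u_i-\bar u_i)\delta_i$. The factor $u_i-\bar u_i$ is bounded by $C\kappa|y_j|$ and is centered given $\mathcal F_i$.

By (6.6), $\mathbb E[v_{i+1}-v_i|\mathcal F_i,a_i]$ equals the $\mathcal F_i$-measurable variable $v(t_{i+1},X_{t_i})-v_i$, up to an error $C\kappa h(|e_j|+|e_{j+1}|)$. This gives the second term of (6.4), and $\delta_i^\circ$ gives the third. Finally, (H.2) gives
$$
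h\sum\mathbb E[(u_i-\bar u_i)u_i]\ge\frac h\kappa\sum|y_j^\top\ell_i|^2\ge\frac{\tau}{2\kappa}|y_j|^2,
$$
because $m^{-1}\sum\ell_i\ell_i^\top=I+O(1/m)$. ∎

#### 6.1.2. Two families of Lyapunov functions

For a constant $C_1\ge1$ fixed below, define
$$
\mathcal W_j=\langle Pe_j,e_j\rangle+|y_j|^2,\qquad
\mathcal T_j=\sum_{l=j}^{M-1}\Big(\langle Pe_l,e_l\rangle+C_1\kappa^3(l+1)|e_l|^2\Big),
$$
and put $\mathcal T_M=0$. To each of the $2M$ quadratic forms with $j<M$ we assign an *input* $\mathcal I$:
$$
\mathcal I=(\mathcal E+\mathcal T_{j+1}^{1/2})^2\ \text{ for }\mathcal W_j,\qquad
\mathcal I=\big(\mathcal E+\max_{l\ge j}|y_l|^2\big)^2\ \text{ for }\mathcal T_j .
$$
Write $\Delta=(\Delta^\theta,\Delta^\psi)$ and $c=M^{-2}$.

**Lemma 6.3.** *Each of these forms $\mathcal Q$ has operator norm at most $M^2$ and satisfies*
$$
\langle\nabla\mathcal Q,\mathbb E\Delta\rangle\le-3c\,\mathcal Q+M^6\mathcal I. \tag{6.7}
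$$

*Proof.* The operator norms are at most $C\kappa^3M\le M^2$. By Young's inequality, it suffices to show
$$
\tfrac12\langle\nabla\mathcal Q,\mathbb E\Delta\rangle\le-2c\,\mathcal Q+M^2\sqrt{\mathcal Q\,\mathcal I}. \tag{6.8}
$$

For $\mathcal W_j$, add (6.3) and (6.4), and use the linear bounds in (6.1). The coupling between $e_j$ and $y_j$ is
$$
C\kappa^2\tau|e_j||y_j|\le\frac{\tau|y_j|^2}{4\kappa}+C\kappa^5\tau|e_j|^2
\le\frac{\tau|y_j|^2+|e_j|^2}{4\kappa}.
$$
The left side of (6.8) is therefore at most
$$
-\frac{|e_j|^2+\tau|y_j|^2}{4\kappa}+C\kappa^2(|e_j|+|y_j|)(|e_{j+1}|+\mathcal E).
$$
Since $|e_{j+1}|^2\le\mathcal T_{j+1}$, this implies (6.8).

For $\mathcal T_j$, apply Young's inequality to the boundary term in (6.3):
$$
\langle Pe_l,D_l\rangle\le-\frac{|e_l|^2}{4\kappa}+C_2\kappa^3\beta_{l+1}^2+C\kappa|e_l|(\tau U_l+\mathcal E_l),
$$
with $C_2=C_2(p,T)\ge1$. Since $\beta_M=0$, summation by parts gives
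$$
\sum_{l=j}^{M-1}(l+1)(\beta_{l+1}^2-\beta_l^2)\le-\sum_{l=j}^{M-1}\beta_{l+1}^2 .
$$
Take $C_1=2C_2$. Then the boundary terms from (6.2) absorb those from (6.3), and the left side of (6.8) is at most
$$
-\frac1{4\kappa}\sum_{l\ge j}|e_l|^2+C\kappa^4M\sum_{l\ge j}|e_l|(\tau U_l+\mathcal E_l).
$$
The first term is at most $-\mathcal T_j/(C\kappa^4M)\le-2c\,\mathcal T_j$. By the quadratic bound in (6.1), the second is at most $C\kappa^7M\sqrt{\mathcal T_j\mathcal I}$. This proves (6.8). ∎

#### 6.1.3. The stochastic error

Let $\mathcal Q(k)$, $\mathcal I(k)$ and $\Delta(k)$ denote the values in episode $k$. Let $\mathbb E_k$ and $\mathbb P_k$ condition on the earlier episodes. Put
$$
\Pi_{l,k}=\prod_{i=l}^{k-1}(1-2c\alpha_i),\qquad w_{l,k}=\alpha_l\Pi_{l+1,k}.
$$
The condition on the learning rates gives $\alpha_{l+1}\ge(1-c\alpha_l)\alpha_l$, and hence $\eta_{l+1}\ge(1-c\alpha_l)\eta_l$. Using $1-2c\alpha_i\le(1-c\alpha_i)^2$ and telescoping, we obtain
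$$
w_{l,k}\le2\alpha_k,\qquad\sum_{l<k}w_{l,k}\le M^2/2,\qquad\sum_{l<k}w_{l,k}\eta_l\le2M^2\eta_k. \tag{6.9}
$$

**Lemma 6.4.** *With probability at least $1-\varrho$, for all $2M$ forms and all $k\le N$, we have $\mathcal I(k)\le M^{11}$ and*
$$
\mathcal Q(k)\le M^3\Pi_{0,k}+M^6\sum_{l<k}w_{l,k}\mathcal I(l)+4M^{17}\eta_k. \tag{6.10}
$$

*Proof.* Admissibility gives $\mathcal Q(0)\le C\kappa^5M^2\le M^3$. Let $\zeta$ be the first $k$ with $\mathcal T_0(k)>M^{10}$. For $k<\zeta$ we have $|\theta^k_j|\le2M^5$.

We first bound $\Delta(k)$ for $k<\zeta$, uniformly in $h$. Apply Itô's formula to the critic on every step except the last of each window. The absolute values of all terms of (3.1) other than these Itô integrals sum to at most $C\kappa M^6$. The test vectors $\partial_\theta V^\theta$ and $\partial_\psi q^\psi$ are bounded by $C\kappa$. Hence
$$
|\Delta(k)|\le C\kappa^2M^6+|Z_T|,
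$$
where $Z$ is a continuous vector martingale with $Z_0=0$ and $\operatorname{Tr}\langle Z\rangle_T\le C\kappa^4M^{10}$. For each $s>0$, the process $\cosh(s|Z|)\exp(-\frac{s^2}2\operatorname{Tr}\langle Z\rangle)$ is a supermartingale. It follows that
$$
\mathbb P_k(|\Delta(k)|>x)\le2\exp\big(-x^2/(C\kappa^4M^{12})\big). \tag{6.11}
$$
In particular, $M^2|\Delta(k)|^2\le M^{15}\Lambda$ for all $k<N\wedge\zeta$, outside an event of probability $2Ne^{-\Lambda}$.

Let $\xi_k=\langle\nabla\mathcal Q(k),\Delta(k)-\mathbb E_k\Delta(k)\rangle$. This variable is conditionally centered, and $|\nabla\mathcal Q|\le2M\sqrt{\mathcal Q}$. So (6.11) gives, on $\{k<\zeta\}$,
$$
\mathbb E_ke^{s\xi_k}\le\exp\big(s^2M^{15}\mathcal Q(k)\big),\qquad s\in\mathbb R .
$$
Fix $k$ and take $s=c/(2\alpha_kM^{15})$. By (6.9), $sw_{l,k}M^{15}\le c$. Successive conditioning yields
$$
\mathbb E\exp\Big(s\sum_{l<k\wedge\zeta}w_{l,k}\big(\xi_l-c\,\mathcal Q(l)\big)\Big)\le1 .
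$$
So the sum in the exponent is at most $\Lambda/s\le2M^{17}\eta_k$, except with probability $e^{-\Lambda}$. All the exceptional events together have probability at most $(2M+2)Ne^{-\Lambda}\le\varrho$. We work outside them.

The projection in (3.2) does not increase any $|y_j|$. Hence Lemma 6.3 gives, for $l<N\wedge\zeta$,
$$
\mathcal Q(l+1)\le(1-2c\alpha_l)\mathcal Q(l)
+\alpha_l\big(\xi_l-c\,\mathcal Q(l)+M^6\mathcal I(l)+M^{15}\eta_l\big).
$$
Iterating and using (6.9) proves (6.10) for $k\le N\wedge\zeta$.

The input of $\mathcal T_0$ is at most $(1+4\kappa^2)^2\le M$. Thus (6.10) gives $\mathcal T_0(k)\le M^3+M^9+1\le M^{10}$ for $k\le N\wedge\zeta$. Therefore $\zeta>N$, and every input is at most $(1+M^5)^2\le M^{11}$. ∎

#### 6.1.4. Backward induction

*Proof of Theorem 4.1.* We work on the event of Lemma 6.4. Put $S_k=\sum_{l<k}\alpha_l$ and $S_*=1+M^2\ln(1/\alpha_N)$. Say that a bound holds *after $S$* if it holds for all $k\le N$ with $S_k\ge S$. We claim that
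$$
\mathcal I(k)\le B\eta_k\ \text{ after }S
\quad\Longrightarrow\quad
\mathcal Q(k)\le(2M^8B+5M^{17})\eta_k\ \text{ after }S+S_*. \tag{6.12}
$$
Let $S_k\ge S+S_*$, and let $k'$ be the first index with $S_{k'}\ge S$. Then $S_{k'}\le S+1$, so $\Pi_{k',k}\le\alpha_N^2$. In (6.10), the initial term and the terms with $l<k'$ contribute at most $M^{19}\alpha_N^2\le\eta_k$. By (6.9), the terms with $l\ge k'$ contribute at most $2M^8B\eta_k$. This proves (6.12).

We now show by backward induction on $j$ that, after $2(M-j)S_*$,
$$
\mathcal T_j(k)\le6M^{17}\eta_k,\qquad \mathcal W_l(k)\le M^{26}\eta_k\quad\text{for }j\le l<M. \tag{6.13}
$$
This is trivial for $j=M$. Suppose it holds for $j+1$. Then the input of $\mathcal W_j$ is at most $14M^{17}\eta_k$. By (6.12), after a further $S_*$,
$$
\mathcal W_j(k)\le(28M^{25}+5M^{17})\eta_k\le M^{26}\eta_k .
$$
From then on, the input of $\mathcal T_j$ is at most
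$$
2\mathcal E^2+2M^{52}\eta_k^2\le4\eta_k,
$$
since $\eta_k\le M^{-52}$. After another $S_*$, (6.12) gives $\mathcal T_j(k)\le(8M^8+5M^{17})\eta_k\le6M^{17}\eta_k$. This completes the induction.

Finally, $2MS_*\le M^4\ln(1/\alpha_N)$, and (6.13) with $j=0$ gives $\|v\|^2+\|u\|^2\le C\kappa^2M^{26}\eta_k\le M^{27}\eta_k$. ∎

### 6.2. Proof of Proposition 4.1

Constants here may depend on $\omega$, but not on $h$. For both the sampled and the aggregated dynamics, the variance $\sigma_t^2$ lies in $[1/2,3/2]$. Itô's formula for $\cos2\omega x$ gives $|\mathbb E\int_0^1\sigma_t^2\cos(2\omega X_t)\,dt|\le\omega^{-2}$. Therefore
$$
\mathbb E\int_0^1\cos^2(\omega X_t)\,dt\ge\frac16-\frac1{3\omega^2}>\frac18. \tag{6.14}
$$
For small $h$, the corresponding Riemann sum also has expectation at least $1/8$. Since $\cosh^{-2}z\ge2/5$ for $|z|\le1$,
$$
\operatorname{Var}_{\pi^\psi}\chi\ge\tfrac25\cos^2\omega x,\qquad
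\tfrac15\psi^2\cos^2\omega x\le\operatorname{KL}(\pi^\psi|\mu)\le\ln2. \tag{6.15}
$$

Consider the rectangle $\mathcal R=[-9,-\frac1{2000}]\times[-1,-\frac12]$. Write $\varphi_i=\varphi(X_{t_i})$ for $i<m$, and put $\varphi_m=0$. Then $\mathbb E\Delta^\theta=-c_1\theta-c_2$, where
$$
c_1=\frac12\mathbb E\Big[\varphi_0^2+\sum_i(\varphi_{i+1}-\varphi_i)^2\Big],\qquad
c_2=h\,\mathbb E\sum_i\varphi_i\operatorname{KL}(\pi^\psi|\mu)(X_{t_i}).
$$
Since $1/2\le\varphi\le3/2$ and $|\varphi'|\le1$, we have $c_1\in[1/4,3]$ and $c_2\in[1/320,2]$ on $\mathcal R$. So on $\mathcal R$ the mean critic update is nonnegative if $\theta\le-8$, and negative if $\theta\ge-1/1000$.

The part of $L^a\varphi$ that depends on $a$ is $\omega\chi/4$. Hence, on $\mathcal R$ and for small $h$,
$$
\mathbb E\Delta^\psi=\Big(\frac{\omega\theta}4-\psi\Big)\,h\,\mathbb E\sum_i\operatorname{Var}_{\pi^\psi}\chi(X_{t_i},\cdot)+O(h)\le-\frac1{20}+O(h)<0 .
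$$

As in Lemma 6.4, $\mathbb E|\Delta|^2\le C$ on $\mathcal R$. Stop the martingale $\sum_{l<k}\alpha_l(\Delta(l)-\mathbb E_l\Delta(l))$ when the iterates leave $\mathcal R$. By Doob's inequality, its norm stays below $10^{-4}$ with probability at least $1-C\sum\alpha_k^2$. Enlarging $C$, we may also assume $\alpha_k|\mathbb E_k\Delta(k)|\le10^{-4}$ on $\mathcal R$, since otherwise the claim is empty.

On this event, each excursion of $\theta^k$ from $[-8,-1/1000]$ stays within $3\cdot10^{-4}$ of that interval. Each excursion of $\psi^k$ from $-1$ stays within $2\cdot10^{-4}$ of $-1$. So the iterates never leave $\mathcal R$. On $\mathcal R$, (2.4), (6.14) and (6.15) give a loss of at least $\frac15\cdot\frac14\cdot\frac18=\frac1{160}$. ∎

### 6.3. Proofs of Theorems 5.1 and 5.2

Assume (H.3). Constants may now depend on the model and on $\gamma$, and in Theorem 5.1 also on $\lambda$. We take $N$ large. The next three lemmas are proved in Appendix A.

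**Lemma 6.5.** *There is $K_0\ge1$, depending only on the model, such that (H.2) holds with $\kappa=n^{K_0}$ in the settings of both theorems.*

**Lemma 6.6.** *There is $\vartheta\in(0,1)$ such that (2.3) has a smooth periodic solution with*
$$
\|V^*\|_{C^{1+\vartheta/2,\,2+\vartheta}}\le C,\qquad\|V^*\|_{C^s}\le C_s\lambda^{-2s/\vartheta}\quad(s\in\mathbb N),
$$
*where $\vartheta,C,C_s$ do not depend on $\lambda\in(0,1]$ or $\varepsilon\in[0,1/2]$.*

Set $\gamma_0=\min\{1/(8K_0),\,\vartheta/4,\,1/120\}$.

**Lemma 6.7.** *Let $\bar V,\bar q$ be smooth and periodic, with $\bar V(T,\cdot)=g$ and $H(\bar q)=0$. Suppose $\|\bar V\|+\|\bar q\|\le C$ and $\|\bar V\|_{C^s}+\|\bar q\|_{C^s}\le C_sn^{1+s/2}$ for all $s$. Then there is an admissible $(\theta^\circ,\psi^\circ)$ with*
$$
\|V^{\theta^\circ}-\bar V\|+\|q^{\psi^\circ}-\bar q\|\le CM^{3-p/2},\qquad
\mathcal E(V^{\theta^\circ},q^{\psi^\circ})\le\mathcal E(\bar V,\bar q)+CM^{3-p/2}.
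$$

Suppose that such a pair also satisfies $\mathcal E(\bar V,\bar q)\le CM^{-27}$. We check the hypotheses of Theorem 4.1 with $\varrho=1/N$.

- We have $m\ge M\ge C_0\kappa^7$, since $h\le M^{-28}$ and $7K_0\gamma^2<\gamma$.
- We have $\alpha_{k+1}^{-1}-\alpha_k^{-1}=M^{-5}$.
- Since $\Lambda\le M$ and $p\ge60$, we have $\eta_0\le CM^{-54}\le M^{-52}$.
- For $k\ge M^{60}$, we have $S_k\ge M^5\ln2\ge M^4\ln(1/\alpha_N)$.

Moreover $M^{33-p}\le1/N$. So, with probability at least $1-1/N$, for $M^{60}\le k\le N$,
$$
\|V^{\theta^k}-\bar V\|^2+\|q^{\psi^k}-\bar q\|^2\le C\big(M^{27}\mathcal E(\bar V,\bar q)^2+M^{33}/k\big). \tag{6.16}
$$

*Proof of Theorem 5.1.* Take
$$
\bar V=V^*+hV_1,\qquad\bar q=q^*+hq_1-H(q^*+hq_1).
$$
By (2.2), (2.3) and (5.2), $H(q^*+hq_1)=O(h^2)$. Condition on $X_{t_i}=x$ and $a_i=a$, and apply Itô's formula twice:
$$
\begin{aligned}
\mathbb E[\bar V(t_{i+1},X_{t_{i+1}})-\bar V(t_i,x)+R_i]
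&=\mathbb E\int_{t_i}^{t_{i+1}}(q^*+h\mathcal L^aV_1)(t,X_t,a)\,dt\\
&=h(q^*+hq_1)(t_i,x,a)+O(h^3).
\end{aligned}
$$
Thus $\mathcal E(\bar V,\bar q)\le Ch^2$. Since $M^{27}h^4\le h^3$, (6.16) gives (5.3).

Put $w=q^{\psi^k}-q^*=hq_1+O(\rho_k)$. A Taylor expansion in (2.2) gives
$$
\lambda\operatorname{KL}(\pi_k|\pi^*)=\frac{\operatorname{Var}_{\pi^*}w}{2\lambda}+O(\|w\|^3)
=\frac{h^2}{2\lambda}\int q_1^2\,d\pi^*+O\big(\rho_k(h+\rho_k)\big).
$$
The policies $\pi_k$ and $\pi^*$ differ by $O(h+\rho_k)$ in total variation. So (5.2) gives
$$
\lambda\operatorname{KL}(\pi_k|\pi^*)=-h^2\int\mathcal L^aV_2\,d\pi_k+O\big(\rho_k(h+\rho_k)\big).
$$
Insert this in (2.4) and apply Itô's formula to $V_2$. This proves (5.4).

For $k<M^{60}$, (2.2) and (2.4) bound the loss by $C\sqrt{\ln N}$. For the other $k$, (5.4) bounds it by $C(h^2+N^{33\gamma}/k)$. These bounds imply (5.5). ∎

*Proof of Theorem 5.2.* Since $\gamma\le\vartheta/4$, we have $\lambda^{-2/\vartheta}\le n^{1/2}$. By Lemma 6.6, the pair $(V^*,q^*)$ satisfies the hypotheses of Lemma 6.7. For $t\in[t_i,t_{i+1}]$, Itô's formula gives
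$$
\big|\mathbb E[q^*(t,X_t,a_i)\mid X_{t_i},a_i]-q^*(t_i,X_{t_i},a_i)\big|\le Chn^2\le CM^{-27}. \tag{6.17}
$$
Hence $\mathcal E(V^*,q^*)\le CM^{-27}$. By (6.16), $\|q^{\psi^k}-q^*\|\le CM^{-13}\le\lambda$ for $M^{60}\le k\le N$, with the stated probability.

By Itô's formula, the expected reward of any control equals
$$
\mathbb EV^*(0,X_0)+\mathbb E\int_0^Tq^*(t,X_t,a_t)\,dt. \tag{6.18}
$$
Taking $f'=0$ in (2.2) shows that $\int q^{\psi^k}d\pi_k\ge0$. So (6.17) and (6.18) give
$$
J^h(\pi_k)\ge\mathbb EV^*(0,X_0)-C\lambda .
$$

By Lemma 6.6, $q^*$ is bounded and Lipschitz in $a$, uniformly in $\lambda$. It is therefore within $C\lambda$ of its maximum over $a$ on a set of $\mu$-measure at least $\lambda^{d'}/C$, where $d'=0$ for finite $A$. The equation $H(q^*)=0$ with $\varepsilon=\lambda$ then implies $\max_aq^*\le C\lambda\ln(1/\lambda)$. By (6.18),
$$
J^*\le\mathbb EV^*(0,X_0)+C\lambda\ln(1/\lambda).
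$$
Subtracting the two bounds proves the first claim. The first $M^{60}$ episodes contribute at most $C\sqrt N$ to the regret, which proves the second. ∎

## Appendix A. Proofs of Lemmas 6.5, 6.6 and 6.7

*Proof of Lemma 6.5.* We first show that there are $K,c>0$ such that, under every control,
$$
\mathbb P(|X_t-x_0|<\rho)\ge c\rho^{2K}\qquad(t\le T,\ x_0\in[0,1]^d,\ \rho\le1). \tag{A.1}
$$
We use a barrier from the Krylov–Safonov theory. For $s\le t$, put
$$
R=\rho^2+t-s,\qquad w=(1-|x-x_0|^2/R)_+,\qquad\Phi(s,x)=R^{-K}w^3 .
$$
Direct differentiation gives
$$
\mathcal L^a\Phi\ge R^{-K-1}w\,\big(Kw^2-Cw+12c_0(1-w)\big),
$$
with $C$ independent of $K$. Choose $K\ge d/2$ so large that the right side is nonnegative. With $R_0=\rho^2+t\le1+T$, Itô's formula gives
$$
\rho^{-2K}\mathbb P(|X_t-x_0|<\rho)\ge\mathbb E\Phi(t,X_t)\ge\mathbb E\Phi(0,X_0)\ge c'R_0^{d/2-K}\ge c .
$$
This proves (A.1).

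For $|\xi|=1$, the trigonometric polynomial $\xi^\top\varphi$ has supremum norm at least 1. By Bernstein's inequality, its absolute value is at least $1/2$ on a ball of radius $(4\pi n\sqrt d)^{-1}$ centered in $[0,1]^d$. Hence $\mathbb E[\varphi\varphi^\top(X_t)]\succeq cn^{-2K}I$.

For large $N$ we have $\pi^\psi\ge\mu/n$. In Theorem 5.1 this follows from $|f^\psi|\le\sqrt{\ln n}$, and in Theorem 5.2 from $\varepsilon\ge1/n$. Therefore
$$
\operatorname{Cov}_{\pi^\psi}\chi\succeq n^{-1}\operatorname{Cov}_\mu\chi=n^{-1}\varphi\varphi^\top\otimes I .
$$
This proves the second part of (H.2). For the first part, orthonormality gives $|w|\le\sqrt{\ln n}$ on $\Psi$. The other quantities are bounded by a power of $n$ that depends only on the dimensions. ∎

*Proof of Lemma 6.6.* Write (2.3) as $\partial_tV+F(t,x,\nabla V,\nabla^2V)=0$. Uniformly in $\lambda$ and $\varepsilon$, the function $F(t,x,\xi,Y)$ is convex and Lipschitz in $(\xi,Y)$, uniformly elliptic, and satisfies $|F(t,x,0,0)|\le C$ and
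$$
|F(t,x,\xi,Y)-F(t',x',\xi,Y)|\le C(|t-t'|+|x-x'|)(1+|\xi|+|Y|).
$$
For such an equation with periodic coefficients and periodic $C^3$ terminal data, the Evans–Krylov theory gives a unique periodic solution in $C^{1+\vartheta/2,2+\vartheta}$. The exponent and the norm are controlled by the structural constants, $T$ and $\|g\|_{C^3}$; see [11, Chapters 5–6] and [20]. This is the first estimate.

For the second, fix $(t_0,x_0)$ with $t_0<T$, and let $\rho=\lambda^{1/\vartheta}\le\lambda$. Let $Q$ be the parabolic Taylor polynomial of $V^*$ of order two at this point. For $|z|\le1$ and $0\le s\le\min\{1,(T-t_0)/\rho^2\}$, put
$$
w(s,z)=\frac{(V^*-Q)(t_0+\rho^2s,\,x_0+\rho z)}{\lambda\rho^2}.
$$
The first estimate bounds $w$ in $C^{1+\vartheta/2,2+\vartheta}$. It solves
$$
\partial_sw+\widetilde H\Big(\tfrac12\operatorname{Tr}(\sigma\sigma^\top\nabla^2w)+\rho\,b\cdot\nabla w+\tilde r\Big)=0 .
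$$
Here $\tilde r$ is $\lambda^{-1}$ times the increment of $\mathcal L^aQ+r$ from $(t_0,x_0)$, and
$$
\widetilde H(f)=(1-\varepsilon)\ln\int e^fd\mu_0+\varepsilon\int f\,d\mu,
$$
where $\mu_0$ is the probability measure proportional to $e^{q^*(t_0,x_0,\cdot)/\lambda}\mu$.

All derivatives of $\widetilde H$ are bounded independently of $\lambda$. Since $\rho\le\lambda$, so are all derivatives of the rescaled coefficients, of $\tilde r$, and of the rescaled terminal data when the cylinder reaches time $T$. Taking difference quotients and applying the linear Schauder estimates repeatedly bounds every derivative of $w$ at $(0,0)$. Scaling back proves the second estimate. ∎

*Proof of Lemma 6.7.* On each window, replace $\bar V$ and $\bar q-\int\bar q\,d\mu$ by their Taylor polynomials in time of degree $p-1$. The errors, together with one time derivative and two space derivatives, are at most
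$$
CM^{1-p}n^{2+p/2}\le CM^{2-p/2}.
$$
Next, project the Taylor coefficients orthogonally onto the spans of $\varphi$ and $\chi$. By Jackson's theorem and the polynomial growth of the norms of these projections, this adds an error of at most
$$
C_sn^{K_1-s}\,n^{1+(s+p)/2},
$$
with $K_1$ depending only on the dimensions. For the critic, the same bound holds for two space derivatives. Taking $s$ large makes this error smaller than $CM^{-p}$.

This defines $(\theta^\circ,\psi^\circ)$. The functions $V^{\theta^\circ}$ and $f^{\psi^\circ}$ are bounded independently of $N$. By orthonormality, the pair is admissible for large $N$. The map $f\mapsto f-H(f)$ is 2-Lipschitz and unchanged by adding constants. So $\|q^{\psi^\circ}-\bar q\|\le CM^{2-p/2}$.

It remains to compare the residuals. On a step that is not the last of its window, Itô's formula shows that the conditional mean of $\delta_i$ changes by at most $ChM^{2-p/2}$. On each of the other $M$ steps, it changes by at most $CM^{2-p/2}$. Summing over the steps completes the proof. ∎
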